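\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\gF}{\gamma_{\mathrm F}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of Almost Tight Error Bounds on\\ Differentially Private Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private learning systems use a counter that releases every prefix sum of a stream. Henzinger, Upadhyay, and Upadhyay (SODA 2023) showed that the best Gaussian matrix mechanism for this task has mean squared error $C_{\eps,\delta}^2(\ln(n)/\pi+O(1))^2$, with explicit lower-order terms, and gave a lower bound of order $\ln^2 n$ for all private mechanisms. We give a short proof of these bounds with the same constants.

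Both lower bounds come from one explicit matrix of Hilbert type. Testing the error against a column of this matrix reduces the problem to privately estimating a single bit. The proof uses no semidefinite program, no singular values of the counting matrix, no reduction to input-independent noise, and no concentration inequality. For the upper bound, we analyze the known square root factorization by an induction that needs only Wallis' product. The original lower bound for all mechanisms is false as printed when $\eps$ is very small compared with $1/n$ or $\delta$, so for $\eps<1/3$ we prove it under explicit conditions on $n$ and $\delta$.
\end{abstract}

\section{Introduction}

Training a model with differentially private follow-the-regularized leader requires publishing a noisy running sum of gradients, and the accuracy of these sums governs the accuracy of the model~\cite{KMS}. The basic form of this task is \emph{continual counting}, introduced by Dwork, Naor, Pitassi, and Rothblum~\cite{DNPR} and by Chan, Shi, and Song~\cite{CSS}. Bits $x_1,\dots,x_n$ arrive one at a time, and after the $t$-th bit the mechanism must release a private estimate of $x_1+\dots+x_t$.

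Henzinger, Upadhyay, and Upadhyay~\cite{HUU} proved almost matching non-asymptotic bounds on the mean squared error of this problem. Later work has sharpened their result in two directions. For matrix mechanisms, Henzinger, Kalinin, and Upadhyay~\cite{HKU} narrowed the range of the second-order constant, and Henzinger, Kalinin, Upadhyay, and Upadhyay~\cite{HKUU} determined it. For arbitrary mechanisms, Harrison and Leeman~\cite{HL} found the dependence on $n$, $\eps$, and $\delta$ up to a constant factor; see also Bairaktari, Dahl, and Larsen~\cite{BDL} for the $\ell_\infty$-error. We do not reprove these refinements. \emph{Our aim is a short and self-contained proof of the bounds of~\cite{HUU}, constants included.}

\subsection{Problem Statement and Our Contributions}

Let $M_n$ be the $n\times n$ \emph{counting matrix}, with $M_n[t,j]=1$ for $j\le t$ and $0$ otherwise. The mean squared error of a mechanism $\calM$ is
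\[
\err(\calM,n)=\max_{x\in\{0,1\}^n}\ \frac1n\,\E\norm{\calM(x)-M_nx}_2^2 .
\]
Write $\norm{R}_{1\to2}$ for the largest Euclidean norm of a column of $R$. Given a factorization $M_n=LR$, the \emph{matrix mechanism}~\cite{LMH} outputs $L(Rx+g)$, where
\[
g\sim N\big(0,\,C_{\eps,\delta}^2\norm{R}_{1\to2}^2 I\big)
\qquad\text{and}\qquad
C_{\eps,\delta}=\frac2\eps\sqrt{\frac49+\ln\Big(\frac1\delta\sqrt{\frac2\pi}\Big)} .
\]
Its error vector is $Lg$, so its mean squared error is
\begin{equation}\label{eq:mm}
\tfrac1n\,C_{\eps,\delta}^2\norm{L}_{\mathrm F}^2\norm{R}_{1\to2}^2 .
\end{equation}
The relevant quantity is therefore $\gF(A)=\inf\{\norm{L}_{\mathrm F}\norm{R}_{1\to2}:A=LR\}$. Throughout, we write
\[
\lambda_n=\frac1\pi\Big(2+\ln\frac{2n+1}5+\frac{\ln(2n+1)}{2n}\Big),\qquad
u_n=1+\frac{\ln(4n/5)}\pi,\qquad
v(\eps,\delta)=\frac{(1-\delta)e^\eps}{(1+e^\eps)^2}.
\]

\subsubsection{Main Result}

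The first theorem is the almost tight bound of~\cite[Theorems 2 and 3]{HUU}.

\begin{theorem}\label{thm:main}
We have $\gF(M_n)\ge\sqrt n\,\lambda_n$ for all $n\ge1$, and $\gF(M_n)\le\sqrt n\,u_n$ for all $n\ge2$. Moreover, the following hold for all $n\ge1$.
\begin{enumerate}
\item For $0<\eps,\delta<1$, there is an $(\eps,\delta)$-differentially private continual counting algorithm with $\err(\calM,n)\le C_{\eps,\delta}^2u_n^2$. It takes constant time per round after $O(n^2+ns)$ preprocessing, where $s$ is the cost of one Gaussian sample.
\item Every matrix mechanism has $\err(\calM,n)\ge C_{\eps,\delta}^2\lambda_n^2$.
\end{enumerate}
\end{theorem}

The second theorem covers all mechanisms, even those that see the whole stream in advance. Its two items are the bounds of~\cite[Theorem 4]{HUU}, with the hypotheses amended as explained below.

\begin{theorem}\label{thm:all}
Let $\eps>0$, $0\le\delta\le1$, and $n\ge1$. Every $(\eps,\delta)$-differentially private mechanism on binary streams satisfies
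\begin{equation}\label{eq:all}
\err(\calM,n)\ge v(\eps,\delta)\,\lambda_n^2 .
\end{equation}
Furthermore:
\begin{enumerate}
\item We have $\err(\calM,n)\ge\lambda_n^2/(e^{4\eps}-1)^2$ in each of the following cases:
\[
\text{\rm(a)}\ \ \eps\ge\tfrac13\ \text{ and }\ \delta\le\tfrac1{2e^\eps};
\qquad\qquad
\text{\rm(b)}\ \ \eps<\tfrac13,\ \ \delta\le\tfrac{\eps}{60},\ \text{ and }\ n\ge\tfrac{100}{\eps^2}.
\]
\item If $\delta\le\min\{\eps,1\}/60$ and $\calM$ adds input-independent noise, then $\err(\calM,n)\ge\lambda_n^2/(e^{2\eps}-1)^2$ for all $n$. If privacy and error are taken over all streams of non-negative integers, this holds with no assumption on the noise.
\end{enumerate}
\end{theorem}

\subsubsection{Other Contributions}

\paragraph{Contribution 1: One lemma for every workload.}
All the lower bounds above follow from the next lemma. Here $\norm{Z}$ is the spectral norm and $\ip ZA=\operatorname{Tr}(Z^*A)$.

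\begin{lemma}\label{lem:test}
Let $A,Z\in\mathbb C^{n\times m}$ with $\norm Z\le1$.
\begin{enumerate}
\item $\gF(A)^2\ge|\ip ZA|^2/m$.
\item If $A$ and $Z$ are real, $\calM:\{0,1\}^m\to\R^n$ is $(\eps,\delta)$-differentially private, and $x$ is uniform in $\{0,1\}^m$, then
\[
\E\norm{\calM(x)-Ax}_2^2\ge v(\eps,\delta)\ip ZA^2/m .
\]
\end{enumerate}
\end{lemma}

For a singular value decomposition $A=U\Sigma V^*$, the choice $Z=UV^*$ makes $\ip ZA$ the trace norm $\norm A_1$. Together with the factorization $A=A\cdot I$, item 1 gives $\norm A_1/\sqrt m\le\gF(A)\le\norm A_{\mathrm F}$, which is~\cite[Lemma 1]{HUU}.

\paragraph{Contribution 2: Two repairs.}
First, \cite[Theorem 4]{HUU} asserts item 1 of Theorem~\ref{thm:all} for all $n$, all $\eps>0$, and all $\delta<c/(2e^\eps)$, where $c$ is an absolute constant. Some condition on $n$ is necessary: the mechanism that always outputs $0$ has error $O(n^2)$, while the asserted bound tends to infinity as $\eps\to0$. A condition $\delta=O(\eps)$ is also necessary, in both items: replacing $C_{\eps,\delta}$ by $1/\delta$ in the matrix mechanism gives $(0,\delta)$-differential privacy with error $O(\lambda_n^2/\delta^2)$. We do not claim that the thresholds in Theorem~\ref{thm:all} are the best possible. For $\lceil2/\eps\rceil\le n<100/\eps^2$, equation~\eqref{eq:block} still gives an explicit bound of order $\ln^2(\eps n)/\eps^2$.

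Second, the upper bound in~\cite{HUU} is derived from the estimate $\norm R_{1\to2}^2\le u_n$ for $R=M_n^{1/2}$. This estimate fails, since its two sides are asymptotically $\ln(n)/\pi+1.066$ and $\ln(n)/\pi+0.929$ (see~\cite{HKU}). We show that the stated bound on $\gF(M_n)$ nevertheless holds for all $n\ge2$. It cannot hold for $n=1$, where $\gF(M_1)=1>u_1$.

\subsection{Our Techniques}

\paragraph{Lower bound for arbitrary mechanisms.}
The proof in~\cite{HUU} has four stages. It makes the noise independent of the input by a reduction of Bhaskara, Dadush, Krishnaswamy, and Talwar~\cite{BDKT}. It bounds such noise in terms of $\gF$, following Kasiviswanathan, Rudelson, Smith, and Ullman~\cite{KRSU} and Edmonds, Nikolov, and Ullman~\cite{ENU}. It then bounds $\gF$ by the trace norm through semidefinite duality, and finally sums the singular values of $M_n$. The closest direct proof we know is that of Harrison and Leeman~\cite{HL}. They flip one bit of a uniformly random input and locate it with clipped scores on a $4$-ary tree, analyzed by martingale inequalities. Their result is stronger for small $\delta$, but its constant is left unspecified.

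We also flip one bit of a uniform input, but we do not need to locate it. Let $z_j$ be the $j$-th column of $Z$. An observer who knows every bit except $x_j$ can use $\ip{z_j}{\calM(x)}$ as an estimate of $d_jx_j$, where $d_j=\ip{z_j}{Ae_j}$. Privacy forces a squared error of at least $v(\eps,\delta)d_j^2$ on this estimate. Since $\norm Z\le1$, these squared errors add up to at most that of $\calM$. Summing over the directions of a hypercube is Assouad's method~\cite{Ass}; Acharya, Sun, and Zhang~\cite{ASZ} give a private version. Examining the error one direction at a time appears in~\cite{KRSU}. For small $\eps$ we repeat each bit, as in~\cite{DNPR,HL}.

\paragraph{The test matrix.}
Item 1 of Lemma~\ref{lem:test} is not new. It is the bound of Li and Miklau~\cite{LM}, and its one-line proof is the standard inequality $\norm{LR}_1\le\norm L_{\mathrm F}\norm R_{\mathrm F}$. The shortest earlier route to $\lambda_n$ that we know combines this inequality with the exact spectrum of $M_n$ and an estimate of a cosecant sum~\cite{MNT,HKU,HKUU}. We replace the spectrum by an explicit $Z$ whose norm is at most $1$ by orthogonality.

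Testing a triangular matrix against a Hilbert matrix is an idea of Kwapie\'n and Pe\l czy\'nski~\cite{KP}. Srinivasan and Yehudayoff~\cite{SY} use it with Titchmarsh's kernel $1/(t-j+\frac12)$~\cite{Tit}. That kernel gives $\ln(n)/\pi+0.307$ asymptotically, which falls short of $\lambda_n\approx\ln(n)/\pi+0.345$. We add its reflection, and the two parts join into a single harmonic sum of twice the length.

\paragraph{Upper bound.}
For $n\ge9$ we use the same factorization as~\cite{HUU}, the square root of $M_n$ (Bennett~\cite{Ben}; Fichtenberger, Henzinger, and Upadhyay~\cite{FHU}). Only the analysis changes. We bound the two factors together, so Wallis' product suffices in place of the sharp inequality of Chen and Qi~\cite{CQ}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} lists the standard facts we use. Section~\ref{sec:test} proves Lemma~\ref{lem:test}, and Section~\ref{sec:bounds} proves Theorems~\ref{thm:main} and~\ref{thm:all}. Appendix~\ref{app:short} gives the factorization for $2\le n\le8$.

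\section{Notations and Preliminaries}\label{sec:prelim}

We write $e_j$ for the $j$-th standard basis vector. Two inputs are \emph{neighbors} if they differ by $\pm e_j$ for some $j$. A mechanism is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\calM(x)\in S]\le e^\eps\Pr[\calM(x')\in S]+\delta$ for all neighbors $x,x'$ and all measurable $S$. Applying this $k$ times gives \emph{group privacy}: for inputs at $\ell_1$-distance $k$, the same inequality holds with parameters $(k\eps,\,ke^{(k-1)\eps}\delta)$.

The lower bounds use no other result about privacy. The upper bound uses two textbook facts.

\begin{fact}[Gaussian mechanism, {\cite[Theorem A.1]{DR}}]\label{fact:gauss}
Let $0<\eps,\delta<1$, and suppose $\norm{f(x)-f(x')}_2\le\Delta$ for all neighbors. If $\eps^2C^2>2\ln(1.25/\delta)$, then $f(x)+N(0,C^2\Delta^2I)$ is $(\eps,\delta)$-differentially private.
\end{fact}

This applies to $C=C_{\eps,\delta}$, because $\eps^2C_{\eps,\delta}^2>0.87+4\ln(1/\delta)$.

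\begin{fact}[Wallis' product]\label{fact:wallis}
Let $f_k=\binom{2k}k4^{-k}$. The sequence $w_k=kf_k^2$ increases to $1/\pi$.
\end{fact}

\section{Proof of Lemma~\ref{lem:test}}\label{sec:test}

\begin{proof}
For item 1, every factorization $A=LR$ satisfies
\[
|\ip ZA|=|\ip{L^*Z}R|\le\norm L_{\mathrm F}\norm R_{\mathrm F}\le\sqrt m\,\norm L_{\mathrm F}\norm R_{1\to2}.
\]

For item 2, let $z_j=Ze_j$ and $d_j=\ip{z_j}{Ae_j}$. For a fixed input $x$, let $E_j(x)=\E\ip{z_j}{\calM(x)-Ax}^2$. Fix $j$ and an input $x$ with $x_j=0$. Let $p$ and $q$ be the densities of
\[
\ip{z_j}{\calM(x)-Ax}\qquad\text{and}\qquad\ip{z_j}{\calM(x+e_j)-Ax}
\]
with respect to a common measure $\mu$ on $\R$. Then
\[
E_j(x)+E_j(x+e_j)=\int\big(p(y)\,y^2+q(y)\,(y-d_j)^2\big)\,d\mu(y).
\]
Put $a=e^\eps$, $\tilde p=\min\{p,aq\}$, and $\tilde q=\min\{q,ap\}$. The two random variables apply the same function to the outputs on neighboring inputs. Privacy for the events $\{p>aq\}$ and $\{q>ap\}$ therefore shows that $\tilde p$ and $\tilde q$ each have integral at least $1-\delta$. Also, $\tilde p\le a\tilde q$ and $\tilde q\le a\tilde p$. Wherever they are non-zero,
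\[
\tilde p\,y^2+\tilde q\,(y-d_j)^2\ \ge\ \frac{\tilde p\tilde q}{\tilde p+\tilde q}\,d_j^2\ \ge\ \frac a{(1+a)^2}\,(\tilde p+\tilde q)\,d_j^2 .
\]
The first step minimizes a quadratic. The second holds because $r/(1+r)^2$ is smallest at the endpoints of $[1/a,a]$. Integrating gives $E_j(x)+E_j(x+e_j)\ge2v(\eps,\delta)d_j^2$.

The pairs $\{x,x+e_j\}$ partition $\{0,1\}^m$, so $E_j$ has average at least $v(\eps,\delta)d_j^2$. For uniform $x$, we conclude from $\norm Z\le1$ and the Cauchy--Schwarz inequality that
\[
\E\norm{\calM(x)-Ax}_2^2\ \ge\ \E\norm{Z^*(\calM(x)-Ax)}_2^2\ \ge\ v(\eps,\delta)\sum_{j=1}^md_j^2\ \ge\ v(\eps,\delta)\frac{\ip ZA^2}m .\qedhere
\]
\end{proof}

\section{Proof of the Bounds on Differentially Private Continual Counting}\label{sec:bounds}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $L=R$ be lower triangular with $L[t,j]=f_{t-j}$. Since $\sum_kf_kz^k=(1-z)^{-1/2}$, we have $LR=M_n$. Moreover, $\norm L_{\mathrm F}^2=\sum_{k<n}(n-k)f_k^2$ and $\norm R_{1\to2}^2=\sum_{k<n}f_k^2$. By the AM--GM inequality,
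\[
\frac1{\sqrt n}\norm L_{\mathrm F}\norm R_{1\to2}\ \le\ a_n:=\sum_{k=0}^{n-1}\Big(1-\frac k{2n}\Big)f_k^2 .
\]
For $n\ge2$, Fact~\ref{fact:wallis} and $w_1=1/4<0.8/\pi$ give
\[
a_{n+1}-a_n=\frac{w_1+\dots+w_{n-1}+(n+2)w_n}{2n(n+1)}
\le\frac{n+0.4}{\pi n(n+1)}
\le\frac1{\pi(n+\frac12)}
\le\frac1\pi\ln\frac{n+1}n=u_{n+1}-u_n .
\]
Since $a_9=1.6265\ldots<1.6283\ldots=u_9$, it follows that $a_n\le u_n$ for all $n\ge9$. Appendix~\ref{app:short} gives factors with $\norm L_{\mathrm F}\norm R_{1\to2}\le\sqrt n\,u_n$ for $2\le n\le8$.

For $n\ge2$, the algorithm samples $g$ and stores $Lg$ in time $O(n^2+ns)$. In round $t$, it outputs the running count plus $(Lg)[t]$. The whole output is $L(Rx+g)$, which is private by Fact~\ref{fact:gauss} and post-processing. By~\eqref{eq:mm}, its error is at most $C_{\eps,\delta}^2u_n^2$. For $n=1$, the constant output $1/2$ has error $1/4<C_{\eps,\delta}^2u_1^2$.
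\end{proof}

As in~\cite{HUU}, privacy extends to adaptively chosen streams by a theorem of Denisov, McMahan, Rush, Smith, and Thakurta~\cite[Theorem 2.1]{DMR}: a Gaussian matrix mechanism for a full-rank lower-triangular matrix keeps its non-adaptive privacy guarantee against adaptive inputs.

\subsection{Proof of the Lower Bounds}

Define $H_n\in\R^{n\times n}$ by
\[
H_n[t,j]=\frac2\pi\int_0^\pi\sin(t\theta)\cos\big((j-\tfrac12)\theta\big)\,d\theta
=\frac1\pi\left(\frac1{t-j+\frac12}+\frac1{t+j-\frac12}\right).
\]

\begin{lemma}\label{lem:hilbert}
$\norm{H_n}\le1$ and $\ip{H_n}{M_n}\ge n\lambda_n$.
\end{lemma}

\begin{proof}
The entries of $H_n$ are the inner products between two orthonormal families in $L^2[0,\pi]$, namely $\sqrt{2/\pi}\sin(t\theta)$ and $\sqrt{2/\pi}\cos((j-\frac12)\theta)$. Hence $\norm{H_n}\le1$. In row $t$, the denominators with $j\le t$ run through $\frac12,\frac32,\dots,2t-\frac12$, so
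\[
\pi\sum_{j=1}^tH_n[t,j]=2+\sum_{k=1}^{2t-1}\frac1{k+\frac12}
\ \ge\ 2+\ln\frac{4t}3
\ \ge\ 3+\ln\frac{2t}5
\ \ge\ \int_{t-1}^t\Big(3+\ln\frac{2y+1}5\Big)dy .
\]
The three inequalities use comparison with $\int_{3/2}^{2t}dy/y$, the bound $e\le10/3$, and concavity. Summing over $t$ gives the integral from $0$ to $n$, which equals $\pi n\lambda_n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and of~\eqref{eq:all}]
Apply Lemma~\ref{lem:test} with $A=M_n$ and $Z=H_n$. Item 1 gives $\gF(M_n)^2\ge n\lambda_n^2$, and~\eqref{eq:mm} turns this into the bound for matrix mechanisms. Item 2 gives~\eqref{eq:all}.
\end{proof}

\subsection{Proof of the Dependence on the Privacy Parameters}

It remains to obtain the particular functions of $\eps$ stated in~\cite{HUU}.

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:all}]
\emph{Item 1(a).} Here $a=e^\eps>1.39$ and $(1-\delta)a\ge a-\frac12$. Thus
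\[
v(\eps,\delta)(e^{4\eps}-1)^2\ge(a-\tfrac12)(a-1)^2(a^2+1)^2>1,
\]
and the claim follows from~\eqref{eq:all}.

In the remaining cases $\delta\le\min\{\eps,1\}/60$. Let $k=\lceil2/\eps\rceil$, so that $k\delta\le1/20$ and $(k-1)\eps<2$. Since $e^2/20<0.37$, group privacy at distance $k$ holds with parameters $(k\eps,0.37)$. Write $v'=v(k\eps,0.37)$. Using $\cosh(k\eps/2)\le e^{\eps/2}\cosh1$ and $e^{2\eps}-1\ge2\eps e^\eps$, we get
\begin{equation}\label{eq:group}
k^2v'=\frac{0.63\,k^2}{4\cosh^2(k\eps/2)}\ \ge\ \frac{0.63}{\eps^2e^\eps\cosh^21}\ \ge\ \frac{1.05}{(e^{2\eps}-1)^2}.
\end{equation}

\emph{Item 2.} Suppose $\calM$ is private on non-negative integer streams. Apply Lemma~\ref{lem:test} to $b\mapsto\calM(kb)$, with $A=kM_n$ and $Z=H_n$. The mean squared error on some input is at least $k^2v'\lambda_n^2$, which suffices by~\eqref{eq:group}.

Now suppose $\calM(x)=M_nx+\xi$ on binary streams, where the law of $\xi$ does not depend on $x$. Privacy is then a condition on the pairs $(\xi,\ \xi+M_ne_j)$ alone. The same formula therefore defines a private mechanism on integer streams with the same error, and the previous case applies.

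\emph{Item 1(b).} For any $n\ge k$, let $m=\lfloor n/k\rfloor$. Let $B\in\{0,1\}^{n\times m}$ be the matrix that repeats each bit $k$ times and pads with zeros. Then $\norm B=\sqrt k$, and counting pairs of positions gives $B^*M_nB=k^2M_m-\binom k2I$. Take $A=M_nB$ and $Z=BH_m/\sqrt k$. By Lemma~\ref{lem:hilbert}, we have $\norm Z\le1$ and $\operatorname{Tr}H_m\le m$, and so
\[
\ip ZA=k^{-1/2}\ip{H_m}{B^*M_nB}\ge k^{3/2}m\big(\lambda_m-\tfrac12\big)>0 .
\]
Lemma~\ref{lem:test}, applied to $b\mapsto\calM(Bb)$, and~\eqref{eq:group} give
\begin{equation}\label{eq:block}
\err(\calM,n)\ \ge\ \frac{1.05\,km}n\cdot\frac{(\lambda_m-\frac12)^2}{(e^{2\eps}-1)^2}
\ \ge\ \frac{1.05\,km}n\cdot\frac{(2\lambda_m-1)^2}{(e^{4\eps}-1)^2}.
\end{equation}
In case (b), $7\le k<7/(3\eps)$, so $n>18k^2$ and $m\ge18k$. Hence $1.05\,km\ge k(m+1)>n$ and $m^2\ge18km\ge17n$. The definition of $\lambda_r$ gives $\ln r+1\le\pi\lambda_r\le\ln r+\frac32$ for $r\ge4$. Therefore
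\[
\pi(2\lambda_m-1)\ge\ln(17n)+2-\pi\ge\ln n+\tfrac32\ge\pi\lambda_n,
\]
and~\eqref{eq:block} proves the claim.
\end{proof}

\appendix

\section{A Factorization for Short Streams}\label{app:short}

The square root factorization misses the stated bound for very small $n$. For $n=2$, it gives $\frac1n\norm L_{\mathrm F}^2\norm R_{1\to2}^2=45/32>u_2^2$. For $2\le n\le8$, we instead take $R^*R$ to be the familiar autoregressive correlation matrix $(\rho^{|i-j|})$, with $\rho=n/(n+4)$.

Explicitly, let $Re_n=Le_n=e_n$, and for $j<n$ let
\[
Re_j=\rho\,Re_{j+1}+\sqrt{1-\rho^2}\,e_j
\qquad\text{and}\qquad
Le_j=\frac{M_ne_j-\rho\,M_ne_{j+1}}{\sqrt{1-\rho^2}} .
\]
Downward induction on $j$ shows that $Re_j$ is a unit vector supported on coordinates $j,\dots,n$, and that $LRe_j=M_ne_j$. The vector $M_ne_j-\rho M_ne_{j+1}$ has one entry $1$, has $n-j$ entries $1-\rho$, and is zero elsewhere. Hence
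\[
\frac1n\norm L_{\mathrm F}^2\norm R_{1\to2}^2
=\frac1n\left(1+\frac{(n-1)\big(1+\frac n2(1-\rho)^2\big)}{1-\rho^2}\right)
=1+\frac{(n-1)(n+8)}{8(n+2)} .
\]
This is smaller than $u_n^2$ in all seven cases:
\[
\begin{array}{l|ccccccc}
n&2&3&4&5&6&7&8\\\hline
\text{value, rounded up}&1.313&1.550&1.750&1.929&2.094&2.250&2.400\\
u_n^2\text{, rounded down}&1.321&1.634&1.877&2.077&2.247&2.397&2.530
\end{array}
\]

\begin{thebibliography}{HKUU26}

\bibitem[Ass83]{Ass} Patrice Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[ASZ21]{ASZ} Jayadev Acharya, Ziteng Sun, and Huanyu Zhang. Differentially private Assouad, Fano, and Le Cam. In \emph{ALT}, 2021. arXiv:2004.06830.

\bibitem[BDKT12]{BDKT} Aditya Bhaskara, Daniel Dadush, Ravishankar Krishnaswamy, and Kunal Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.

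\bibitem[BDL26]{BDL} Konstantina Bairaktari, Markus Engelund Dahl, and Kasper Green Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem[Ben77]{Ben} Grahame Bennett. Schur multipliers. \emph{Duke Mathematical Journal}, 44(3), 1977.

\bibitem[CQ05]{CQ} Chao-Ping Chen and Feng Qi. The best bounds in Wallis' inequality. \emph{Proceedings of the American Mathematical Society}, 133(2):397--401, 2005.

\bibitem[CSS11]{CSS} T.-H. Hubert Chan, Elaine Shi, and Dawn Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem[DMR$^+$22]{DMR} Sergey Denisov, Brendan McMahan, Keith Rush, Adam Smith, and Abhradeep Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \emph{NeurIPS}, 2022. arXiv:2202.08312.

\bibitem[DNPR10]{DNPR} Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

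\bibitem[DR14]{DR} Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[ENU20]{ENU} Alexander Edmonds, Aleksandar Nikolov, and Jonathan Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem[FHU22]{FHU} Hendrik Fichtenberger, Monika Henzinger, and Jalaj Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation. arXiv:2202.11205, 2022.

\bibitem[HKU25]{HKU} Monika Henzinger, Nikita P. Kalinin, and Jalaj Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

\bibitem[HKUU26]{HKUU} Monika Henzinger, Nikita Kalinin, Jalaj Upadhyay, and Sarvagya Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

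\bibitem[HL26]{HL} Charlie Harrison and Ethan Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem[HUU23]{HUU} Monika Henzinger, Jalaj Upadhyay, and Sarvagya Upadhyay. Almost tight error bounds on differentially private continual counting. In \emph{SODA}, 2023. arXiv:2211.05006.

\bibitem[KMS$^+$21]{KMS} Peter Kairouz, Brendan McMahan, Shuang Song, Om Thakkar, Abhradeep Thakurta, and Zheng Xu. Practical and private (deep) learning without sampling or shuffling. In \emph{ICML}, 2021.

\bibitem[KP70]{KP} Stanis\l aw Kwapie\'n and Aleksander Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34(1), 1970.

\bibitem[KRSU10]{KRSU} Shiva Prasad Kasiviswanathan, Mark Rudelson, Adam Smith, and Jonathan Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In \emph{STOC}, 2010.

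\bibitem[LM13]{LM} Chao Li and Gerome Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In \emph{ICDT}, 2013.

\bibitem[LMH$^+$15]{LMH} Chao Li, Gerome Miklau, Michael Hay, Andrew McGregor, and Vibhor Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \emph{The VLDB Journal}, 24(6):757--781, 2015.

\bibitem[MNT20]{MNT} Ji\v r\'\i{} Matou\v sek, Aleksandar Nikolov, and Kunal Talwar. Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020.

\bibitem[SY23]{SY} Srikanth Srinivasan and Amir Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

\bibitem[Tit26]{Tit} Edward C. Titchmarsh. Reciprocal formulae involving series and integrals. \emph{Mathematische Zeitschrift}, 25:321--347, 1926.

\end{thebibliography}
\end{document}
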